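# An Exact Exponent for the Synthesis of Count-Based Detectors

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies how frequency counts should be combined into a prioritization. The detectors of Helman and Bhangoo project a sample of mundane transactions onto feature subsets and score a transaction by the counts of its classes. We ask how much data a learner needs in order to match the **best** fixed rule for combining such counts. That rule is chosen with full knowledge of the processes and draws its counts from $m$ transactions. Sample sizes are Poisson, the family of subsets is fixed, and guarantees must hold for all processes and all domain sizes.

We answer the question for every family, in terms of one number $\alpha$ given by an explicit packing program. If $\alpha<1$, a learner with $m$ transactions has vanishing excess prioritization error. If $\alpha\ge1$, it needs $m^\alpha$ transactions, up to logarithmic factors, even against the uniform surrogate. Given $M\ge\max\{m^\alpha,(1+1/\log m)m\}$ transactions, the minimax regret is $\sqrt{m^\alpha/M}$ in cutoff cost and $m^\alpha/M$ in Kullback–Leibler divergence, again up to logarithmic factors. When each subset has a private feature, the learnable families are exactly those whose incomparability graph satisfies Shearer's condition at $1/3$.

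## 1 Introduction

The setting is that of Helman and Liepins [10] and Helman and Bhangoo [9]. **Transactions** are feature vectors, generated by a common **mundane** process or by a rare **phenomenon** process. A detector is trained on mundane data and must rank new transactions so that phenomena come first. The unknown phenomenon process is usually replaced by a **surrogate**.

In a large transaction space almost nothing occurs twice, so raw counts say little. The remedy in [9] is to count after projecting onto a feature subset. Most of that paper concerns the choice of one subset. Its Sections 2.5 and 6 propose keeping a $k$-tuple of detectors and synthesizing their evaluations, and leave this for future work. We determine when a good synthesis can be learned. The standard is demanding: the learner must match every function of the counts, including the one best suited to the processes at hand.

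For a single table of counts the question goes back to Good [7]. Orlitsky and Suresh [12] showed that Good–Turing estimators compete with an oracle at a rate independent of the alphabet, and proved a lower bound of order $m^{-2/3}$ on the regret in divergence. Han, Niles-Weed, Shen and Wu [8] attained that rate, up to logarithmic factors. Several overlapping tables have long been used in language modeling [4, 11]. Falahatgar et al. [5] began their competitive analysis, and [8] lists it as a direction for further work. We know of no earlier determination of the regret for a general family of tables.

The behavior of several tables differs in kind from that of one. In particular:

1. Each family of feature subsets has a **synthesis exponent** $\alpha$. The best synthesis behaves, for a learner, like a table with $m^\alpha$ unknown entries (Theorems 1 and 2).

2. There is a threshold at $\alpha=1$. Below it, knowledge of the processes is asymptotically worthless to a count-based detector. Above it, that knowledge is worth a polynomial factor in data. Two features with all their tables lie below the threshold, while three single-feature tables already reach it.

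3. The inclusion orders that guarantee $\alpha<1$ can be listed completely (Theorem 3).

One limitation should be stated at the outset. Our sharp rates allow the learner a fraction $1/\log m$ more data than the rule it competes with. With exactly equal data we locate the threshold and prove polynomial convergence below it, but we do not obtain the sharp rate. For one table, [8] needs no such allowance and competes with a stronger oracle.

Section 2 defines the model and the exponent. Section 3 states the results, Section 4 describes the detector, and Section 5 computes examples. Section 6 lists open questions. Appendix 1 collects notation, and Appendix 2 contains the proofs.

## 2 Summary of Theoretical Foundations

### 2.1 Count Detectors

The space $S$ is a product of $n$ finite domains. $N$ is the mundane distribution on $S$, and $P$ is the phenomenon distribution or its surrogate. A **sample of size** $m$ consists of independent draws whose number is Poisson with mean $m$, as in [8, 12]. Such a sample can be split at random into independent samples of smaller sizes.

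Fix a family $\mathcal F=\{\Pi_1,\dots,\Pi_k\}$ of distinct nonempty feature subsets, which we call **tables**. The class $[x]_\Pi$ consists of the transactions that agree with $x$ on $\Pi$. Given a sample $DB$ of size $m$ from $N$, let

$$c(x)=\big(count(DB,[x]_{\Pi_1}),\dots,count(DB,[x]_{\Pi_k})\big).$$

A **count detector** scores $x$ by $f(c(x))$. The function $f$ is arbitrary and may depend on $N$, $P$ and $m$, but it is fixed before $DB$ is drawn. The uniform-surrogate rankings of [9] on the tables of $\mathcal F$ have this form. So do the independence-surrogate rankings, when $\mathcal F$ includes the single features, and so does every lexicographic combination of these.

A **learner** knows $\mathcal F$ and $m$, receives a sample of size $M$ from $N$, and may draw from $P$. It outputs a detector, which need not be a count detector. This detector scores each transaction without seeing the rest of the stream, and may use fresh random bits for each.

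### 2.2 Measures of Performance

Let $X\sim P$ and $Y\sim N$ be independent. The **prioritization error** of a detector $pd$ is

$$err(pd)=Pr\{pd(X)<pd(Y)\}+\tfrac12Pr\{pd(X)=pd(Y)\}.$$

For fixed processes, its expectation is proportional to the risk in [9].

A user who pursues the transactions scoring above $\kappa\in[0,1]$ incurs the **cutoff cost**

$$cost_\kappa(pd)=\kappa\,Pr\{pd(Y)>\kappa\}+(1-\kappa)\,Pr\{pd(X)\le\kappa\}.$$

Finally, an estimate $\hat N$ of the denominator of the likelihood ratio has **divergence**

$$div(N,\hat N)=\sum_x\Big(N(x)\log\frac{N(x)}{\hat N(x)}-N(x)+\hat N(x)\Big).$$

For this measure we assume that $P$ is known and everywhere positive, and the count-based estimates are $\hat N(x)=P(x)f(c(x))$. With one table and uniform $P$, the best of them is the separable oracle of [8].

The **regret** of a learner is its expected loss minus the infimum over $f$ of the expected loss of the count-based rule. We write $reg_{err}$, $reg_{cut}$ and $reg_{div}$. In $reg_{cut}$ we take the supremum over $\kappa$: one ranking must serve every cutoff, while $f$ may change with the cutoff.

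### 2.3 The Synthesis Exponent

A **load** assigns a number $a_{j,i}\ge0$ to each table $j$ and each feature $i\in\Pi_j$. Put

$$a_j=\sum_ia_{j,i},\qquad d_i=\sum_ja_{j,i},\qquad d(A)=\sum_{i\in A}d_i.$$

The load is **feasible** if

$$2a_j+d(\Pi_j)\le1\quad\text{whenever }a_j>0.\tag{1}$$

The **synthesis exponent** $\alpha$ is the maximum of $\sum_ja_j$ over feasible loads. It is at least $1/3$, and it cannot decrease when tables are added.

To see where (1) comes from, let feature $i$ have $m^{d_i}$ roughly equiprobable values. The counts in table $j$ are then near $m^{1-d(\Pi_j)}$, with noise of the order of the square root. A count can therefore distinguish about $m^{(1-d(\Pi_j))/2}$ levels of probability. The load records how these levels are spent on identifying the transaction.

Let $\alpha'$ be the value of the linear program that imposes (1) on every table, used or not. Then $\min(\alpha,1)=\min(\alpha',1)$. Indeed, a feasible load scaled down to total at most 1 satisfies (1) for the unused tables too. Whether $\alpha<1$ can thus be decided in polynomial time.

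## 3 The Sample Complexity of Synthesis

Constants, including those implicit in $O(\cdot)$ and $\Omega(\cdot)$, depend only on $n$ and $\mathcal F$ unless otherwise indicated. We assume throughout that $m$ exceeds such a constant.

**Theorem 1:** There are constants $c,C>0$ with the following properties.

(a) If $M\ge(1+1/\log m)m$, there are learners which, for all domains and all $N$ and $P$, achieve

$$reg_{cut}\le C(\log M)^C\sqrt{m^\alpha/M},\qquad reg_{div}\le C(\log M)^C\,m^\alpha/M.$$

(b) Let $M\ge m$ and $\rho=\min\{1,\sqrt{m^\alpha/M}\}$. There are domains, and a $P$ within a factor $4/3$ of uniform, for which every learner has worst-case regret

$$reg_{err}\ge c\rho,\qquad reg_{cut}\ge c\rho,\qquad reg_{div}\ge c\rho^2.$$

The worst case is over $N$, and the learner may know $P$.

**Proof:** See Appendix 2.

Prioritization error needs a separate upper bound. It compares two transactions whose counts come from the same sample, and a count detector can exploit this dependence.

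**Theorem 2:**

(a) There is a constant $C$ such that, if $0<\varepsilon<1/2$ and

$$M\ge\max\{m,\;Cm^\alpha(\varepsilon^{-1}\log m)^C\},$$

then some learner achieves $reg_{err}\le\varepsilon$ for all domains and all $N$ and $P$.

(b) Let $\alpha\ge1$ and $K\ge1$. There is $c_K>0$ such that the following holds for all sufficiently large $m$ and all $m\le M\le Km^\alpha$. On suitable domains, with $P$ uniform, every learner has $reg_{err}\ge c_K$ for some $N$.

**Proof:** See Appendix 2.

**Corollary 1:** With $M=m$, the regret in prioritization error can be made to vanish, uniformly over domains and processes, if and only if $\alpha<1$. In that case it can be made $m^{-\Omega(1)}$.

**Proof:** If $\alpha<1$, apply Theorem 2(a) with $\varepsilon$ a small negative power of $m$. Otherwise apply Theorem 2(b). QED

**Corollary 2:** Let $\alpha\ge1$ and fix a sufficiently small $\varepsilon>0$. The least sample size that guarantees $reg_{err}\le\varepsilon$ is $m^\alpha$, up to factors polylogarithmic in $m$. This remains true if $P$ is restricted to the uniform surrogate.

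**Proof:** Apply Theorem 2, with $K=1$ in part (b). Smaller samples cannot do better, since a learner may discard data. QED

We next ask what the inclusion order alone implies. The **incomparability graph** $\Gamma$ joins two tables when neither contains the other. The family **has private features** if each $\Pi_j$ contains a feature that occurs only in tables containing $\Pi_j$. Every finite partial order is the inclusion order of such a family.

**Theorem 3:** Suppose that the components of $\Gamma$ are $r_1$ single vertices, $r_2$ single edges and $r_3$ paths on three vertices. Then

$$\alpha\le1-(2/3)^{r_1}(1/3)^{r_2}(1/9)^{r_3}<1,$$

and the first inequality is an equality if $\mathcal F$ has private features. If $\Gamma$ has any other component and $\mathcal F$ has private features, then $\alpha\ge1$.

**Proof:** See Appendix 2.

The product in Theorem 3 is the independence polynomial of $\Gamma$ evaluated at $-1/3$. The listed graphs are exactly those in which this value is positive for every induced subgraph. That is Shearer's condition for the Lovász local lemma [13], at probability $1/3$.

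## 4 Constructing the Detector

The learner sets aside a sample $DB'$ of size close to $m$ and proceeds as follows.

- **Label.** From the counts in $DB'$, give each transaction a random label. There are only about $m^\alpha$ labels, apart from a set of negligible probability. From the label alone one can simulate the count vector $c(x)$.
- **Fit.** Label the remaining mundane transactions, and a sample of the same size from $P$. Let $\hat N_\ell$ and $\hat P_\ell$ be the resulting frequencies of label $\ell$.
- **Score.** Give a transaction with label $\ell$ the score $\hat P_\ell/(\hat P_\ell+\hat N_\ell)$, where $0/0=0$.

The last two steps are ordinary held-out estimation [4]. The first makes the label at least as informative as the counts, in the sense of Blackwell [3]. Two difficulties arise in it. Rounding counts to their noise level loses information, so we use a randomized rounding that can be undone exactly in distribution. Also, overlapping classes have correlated counts, whose differences may be far less noisy than the counts themselves. We therefore round in a basis adapted to the overlaps.

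For Theorem 2, the label also identifies those classes of $x$ that appear in a small pilot sample.

For fixed $\mathcal F$, training and scoring take an expected number of arithmetic operations polynomial in $M$. The ranking learners use $P$ only through independent draws. They therefore apply to the independence surrogate as well, a draw from which is obtained by splicing $n$ unused mundane transactions. This costs a constant factor in the held-out data.

## 5 Examples and Interpretation

Upper bounds on $\alpha'$ below come from nonnegative combinations of the constraints (1) in which every $a_{j,i}$ has coefficient at least 1.

**Nested tables.** A chain of $k$ subsets has private features, so $\alpha=1-(2/3)^k$. At $M=2m$ the minimax divergence regret is $m^{-(2/3)^k}$, up to logarithmic factors. The case $k=1$ gives the exponent of [8, 12].

**User and Command.** Take two features and the tables $\{1\},\{2\},\{1,2\}$. Put load $5/16$ on each single feature, and split $1/8$ evenly for the pair. This is feasible and has total $3/4$. The three constraints, each weighted by $1/4$, give a matching upper bound. Hence $\alpha=3/4$.

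**Disjoint tables.** A family of $k$ disjoint subsets has $\alpha=k/3$. Thus the tables that the independence surrogate uses on three features already have $\alpha\ge1$.

**Backoff tables.** A trigram backoff model [11] uses the five tables below.

| Table | $\{2\}$ | $\{3\}$ | $\{1,2\}$ | $\{2,3\}$ | $\{1,2,3\}$ |
|---|---|---|---|---|---|
| Feature loaded | 2 | 3 | 1 | 3 | 1 |
| Load $\times\,96$ | 32 | 28 | 21 | 12 | 1 |
| Weight $\times\,48$ | 5 | 9 | 12 | 9 | 12 |

The load and the weights both total $47/48$, so $\alpha=47/48$. A 4-gram model includes $\{3\},\{2,3\},\{1,2,3\}$ and $\{4\}$, which already give $19/27+1/3>1$. Among the table families of backoff models, learnability ends at trigrams.

**All subsets.** Here $n-\log_2n-3\le\alpha\le n$. The upper bound holds because each $d_i\le1$. For the lower bound, reserve $b=\lceil\log_2n\rceil$ features. For each other feature $i$ and each set $B$ of reserved features, let table $B\cup\{i\}$ put load $1/(2^b+2)$ on $i$.

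## 6 Future Work

Three questions remain open here.

- Whether the rates of Theorem 1(a) hold at $M=m$.
- Whether the lower bound of Theorem 1(b) for prioritization error is attained. Theorem 2 has the right power of $m$, but we have not determined the right power of $\varepsilon$.
- How the bounds depend on $k$. Our constants and logarithmic exponents grow rapidly with it, and we make no claim about performance at practical sample sizes.

## References

[1] Axelrod, B., Garg, S., Sharan, V., and Valiant, G., "Sample amplification: Increasing dataset size even when learning is impossible," *International Conference on Machine Learning*, 2020.

[2] Barbour, A. D. and Hall, P., "On the rate of Poisson convergence," *Mathematical Proceedings of the Cambridge Philosophical Society*, vol. 95, 1984, 473-480.

[3] Blackwell, D., "Equivalent comparisons of experiments," *Annals of Mathematical Statistics*, vol. 24, 1953, 265-272.

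[4] Church, K. and Gale, W., "A comparison of the enhanced Good-Turing and deleted estimation methods for estimating probabilities of English bigrams," *Computer Speech and Language*, vol. 5, 1991, 19-54.

[5] Falahatgar, M., Ohannessian, M., Orlitsky, A., and Pichapati, V., "Towards competitive N-gram smoothing," *AISTATS*, PMLR vol. 108, 2020, 4206-4215.

[6] Frank, A., "An algorithm for submodular functions on graphs," *Annals of Discrete Mathematics*, vol. 16, 1982, 97-120.

[7] Good, I. J., "The population frequencies of species and the estimation of population parameters," *Biometrika*, vol. 40, 1953, 237-264.

[8] Han, Y., Niles-Weed, J., Shen, Y., and Wu, Y., "Besting Good–Turing: Optimality of non-parametric maximum likelihood for distribution estimation," arXiv:2509.07355, 2025.

[9] Helman, P. and Bhangoo, J., "A statistically based system for prioritizing information exploration under uncertainty," manuscript, August 1996.

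[10] Helman, P. and Liepins, G., "Statistical foundations of audit trail analysis for the detection of computer misuse," *IEEE Transactions on Software Engineering*, vol. 19, no. 9, 1993, 886-901.

[11] Katz, S., "Estimation of probabilities from sparse data for the language model component of a speech recognizer," *IEEE Transactions on Acoustics, Speech, and Signal Processing*, vol. 35, 1987, 400-401.

[12] Orlitsky, A. and Suresh, A. T., "Competitive distribution estimation: Why is Good-Turing good," *Advances in Neural Information Processing Systems*, vol. 28, 2015, 2143-2151.

[13] Shearer, J. B., "On a problem of Spencer," *Combinatorica*, vol. 5, 1985, 241-245.

[14] Yu, B., "Assouad, Fano, and Le Cam," in *Festschrift for Lucien Le Cam*, Springer, 1997, 423-435.

## Appendix 1: Summary of Terminology and Notation

$m$, $M$ – The sample sizes of the count detector and of the learner.

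$c(x)$ – The vector of the $k$ class counts of $x$ in $DB$.

$DB'$ – The part of the learner's sample used for labeling.

$e_T$ – The indicator vector in $\Re^k$ of a nonempty set $T$ of tables.

$V_T(x)$ – The number of transactions in $DB'$ that agree with $x$ on $\Pi_j$ for each $j\in T$ and for no other $j$.

$R_T(x)$ – The least power of two that is at least $\max\{1,V_T(x)\}$.

$\tilde c(x)$ – The simulated count vector, defined in (3).

$t_+$ – $\max\{t,0\}$.

Distance between distributions always means total variation distance.

## Appendix 2: Technical Details

### I. The Number of Distinguishable Count Vectors

We use Frank's sandwich theorem [6]. If $g\le h$ are set functions vanishing at $\emptyset$, with $g$ supermodular and $h$ submodular, then some vector $z$ satisfies $g(A)\le\sum_{i\in A}z_i\le h(A)$ for all $A$.

**Lemma 1:** Let $h$ be a nondecreasing submodular function on feature sets, with $h(\emptyset)=0$. Put $b_j=\frac12(1-h(\Pi_j))_+$. Then

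$$\mu:=\min_A\Big(h(A)+\sum_{j:\,\Pi_j\not\subseteq A}b_j\Big)\le\alpha.$$

**Proof:** The function $g(A)=\mu-\sum_{\Pi_j\not\subseteq A}b_j$ is supermodular, since the indicator of $\Pi_j\subseteq A$ is. Also $g\le h$. Raising $g(\emptyset)$ to 0 preserves both properties, so Frank's theorem supplies a vector $z$. Because $h$ is nondecreasing, we may replace $z$ by its positive part.

Build a network with an arc of capacity $b_j$ from the source to table $j$, an infinite arc from table $j$ to each of its features, and an arc of capacity $z_i$ from feature $i$ to the sink. A cut whose source side contains the feature set $A$ has capacity at least $z(A)+\sum_{\Pi_j\not\subseteq A}b_j\ge\mu$.

A maximum flow is therefore a load of total at least $\mu$, with $a_j\le b_j$ and $d_i\le z_i$. If $a_j>0$, then $2a_j\le1-h(\Pi_j)\le1-d(\Pi_j)$. So the load is feasible. QED

Fix $DB'$ and let $w=\max\{2,|DB'|\}$. The count vector of $x$ in $DB'$ is $\sum_TV_T(x)e_T$. Call $R=(R_T(x))_T$ the **scale** of $x$.

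For each scale, choose among the vectors $e_T$ a basis $e_{T_1},\dots,e_{T_k}$ that maximizes $\prod_iR_{T_i}$. Write $R_i=R_{T_i}$ and $e_T=\sum_i\beta_{T,i}e_{T_i}$. The coefficients are bounded rationals with a bounded common denominator. If $\beta_{T,i}\ne0$, exchanging $T_i$ for $T$ gives another basis. Hence

$$\beta_{T,i}\ne0\ \Longrightarrow\ R_T\le R_i.\tag{2}$$

The coordinates of the count vector in this basis are $\bar y_i(x)=\sum_T\beta_{T,i}V_T(x)$, and $|\bar y_i|=O(R_i)$ by (2). The **box** of $x$ is $(\lfloor\bar y_i(x)/\sqrt{R_i}\rfloor)_{i\le k}$.

**Lemma 2:** The transactions of any one scale occupy $O(w^\alpha)$ boxes.

**Proof:** Let $\Lambda_j=\max_{T\ni j}R_T$. Fix a feature set $A$, and let $J=\{j:\Pi_j\subseteq A\}$. We first show that transactions agreeing on $A$ occupy $O(\prod_{j\notin J}\sqrt{\Lambda_j})$ boxes.

Let $\Phi$ be the invertible matrix with columns $e_{T_i}$. For these transactions, the rows $J$ of $\Phi\bar y$ are fixed. Among column sets $I$ with $\Phi_{J,I}$ invertible, choose one maximizing $\prod_{i\in I}R_i$. The difference $\delta$ of two such vectors $\bar y$ satisfies

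$$\delta_I=-\Phi_{J,I}^{-1}\Phi_{J,I^c}\,\delta_{I^c}.$$

By exchange, as in (2), coordinate $i\in I$ involves only coordinates $i'$ with $R_{i'}\le R_i$. The box coordinates outside $I$ thus determine those inside $I$ up to $O(1)$ choices. This leaves $O(\prod_{i\notin I}\sqrt{R_i})$ boxes.

By Laplace expansion, some $I'$ makes both $\Phi_{J,I'}$ and $\Phi_{J^c,I'^c}$ invertible. A nonzero term in the second determinant matches each $i\notin I'$ with a distinct $j\notin J$ belonging to $T_i$. Consequently

$$\prod_{i\notin I}R_i\le\prod_{i\notin I'}R_i\le\prod_{j\notin J}\Lambda_j,$$

which proves the first claim.

Now choose one transaction from each occupied box, and let $Z$ be uniform among them. Let $h(A)$ be the entropy of the projection $Z_A$, divided by $\log2w$. This function is nondecreasing and submodular.

If $\Lambda_j>1$, every class $[Z]_{\Pi_j}$ has count above $\Lambda_j/2$, so there are at most $2w/\Lambda_j$ such classes. In all cases, therefore, $\log\Lambda_j\le(1-h(\Pi_j))_+\log2w$. By the chain rule and the first claim, the entropy of $Z$ is at most

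$$\Big(h(A)+\tfrac12\sum_{\Pi_j\not\subseteq A}(1-h(\Pi_j))_+\Big)\log2w+O(1)$$

for every $A$. Lemma 1 completes the proof. QED

### II. Labels

**Lemma 3:** Let $\xi\sim\mathrm{Bin}(v,p)$. Let $U$ be independent of $\xi$ and equal to an integer plus a $\mathrm{Bin}(v',p)$ variable, where $v'\ge v$. For all integers $\Delta\ge1$, $r$ and $b$,

$$\big|\Delta\,Pr\{U\equiv r\!\!\pmod\Delta,\ U+\xi=b\}-Pr\{U+\xi=b\}\big|\le(\Delta-1)e^{-2vp(1-p)/\Delta^2}.$$

**Proof:** Expand the indicator of the congruence in characters modulo $\Delta$. The trivial character gives $Pr\{U+\xi=b\}$. By Fourier inversion, character $s\ne0$ contributes at most $\max_\theta|\varphi_U(\theta+2\pi s/\Delta)\varphi_\xi(\theta)|$, where $\varphi$ denotes a characteristic function.

One of the two arguments is at distance at least $\pi/\Delta$ from $2\pi\mathbb Z$. At such an argument $\theta$,

$$|1-p+pe^{i\theta}|^2=1-4p(1-p)\sin^2(\theta/2)\le e^{-4p(1-p)/\Delta^2}.$$

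The bound follows. QED

For $\gamma\in\{0,1\}$ and $0<p<1$, define the **simulated count vector**

$$\tilde c(x)=\sum_TB_Te_T,\qquad B_T=\gamma V_T(x)+\mathrm{Bin}(V_T(x),p),\tag{3}$$

with independent binomials.

**Lemma 4:** Fix $DB'$, let $0<\tau\le w^{-3}$, and put $L=\log(w/\tau)/(p(1-p))$. There are a random labeling of transactions, and a channel acting on labels, with these properties.

1. For every $x$, the channel applied to the label of $x$ has exactly the law of $\tilde c(x)$.
2. Each label is **regular** or **raw**. There are at most $w^\alpha L^{O(1)}$ regular labels and $(2w+1)^k$ raw ones.
3. For every $x$, the label is raw with probability $O(w^2\tau)$.

**Proof:** Given the scale of $x$, put $v_i=\lfloor R_i/4\rfloor$ and $\Delta_i=\max\{1,\lfloor\sqrt{v_i/(2L)}\rfloor\}$. Write $B_{T_i}=U_i+\xi_i$ with independent summands, where $\xi_i\sim\mathrm{Bin}(v_i,p)$. Since $V_{T_i}\ge2v_i$, Lemma 3 applies to this sum, with error at most $\tau^3$.

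Call a value of one of these variables **typical** if it has probability at least $\tau$. Each variable is atypical with probability at most $(w+1)\tau$. Let $\zeta_i>0$ be the probability that $\xi_i$ is typical.

*Regular labels.* Draw $B_T$ for each nonbasis $T$, and stop if any is atypical. Put $o_i=\sum_{T\text{ nonbasis}}\beta_{T,i}B_T$. Independently for each $i$, choose a typical $u_i$ with $u_i+\lfloor o_i\rfloor\equiv0\pmod{\Delta_i}$, giving it probability

$$\frac{\Delta_i\zeta_i}{1+\tau}\,Pr\{U_i=u_i\}.$$

With the remaining probability, stop. (The next paragraph shows that these probabilities total at most 1.) If we have not stopped, the label is $(R,y)$, where $y_i=u_i+o_i$. The channel draws each $\xi_i$ conditioned to be typical and outputs $\sum_i(y_i+\xi_i)e_{T_i}$. It needs nothing but the label to do this.

*Exactness.* Given the nonbasis values, the event $u_i+\xi_i=b$ receives weight

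$$\frac{\Delta_i}{1+\tau}\,Pr\{U_i\equiv-\lfloor o_i\rfloor,\ U_i+\xi_i=b,\ \text{both typical}\}.$$

If this weight is nonzero, then $Pr\{B_{T_i}=b\}\ge\tau^2$. By Lemma 3 the weight is then at most

$$\frac{Pr\{B_{T_i}=b\}+\tau^3}{1+\tau}\le Pr\{B_{T_i}=b\}.$$

Lemma 3 also shows that the weights total at least

$$\frac{1-(w+1)\tau^3-2\Delta_i(w+1)\tau}{1+\tau}=1-O(w^2\tau).$$

So the output measure lies pointwise below the law of $\tilde c(x)$, and the difference has mass $O(w^2\tau)$. When we stop, we draw a vector in $\{0,\dots,2w\}^k$ from the normalized difference and use it as a raw label. The channel leaves raw labels unchanged. This proves properties 1 and 3.

*Counting.* By Hoeffding's inequality, a typical value of a binomial with $V$ trials is within $\sqrt{V\log(1/\tau)}$ of its mean. With (2), this gives

$$y_i=(\gamma+p)\bar y_i(x)-pv_i+O\big(\sqrt{R_i\log(1/\tau)}\big).$$

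Moreover, $y_i$ has bounded denominator, $\lfloor y_i\rfloor$ is a multiple of $\Delta_i$, and $\sqrt{R_i}/\Delta_i=O(\sqrt L)$. Each box therefore yields $O(L^k)$ regular labels. There are $O((\log w)^{2^k})$ scales, so Lemma 2 gives property 2. QED

### III. Proofs of the Upper Bounds

**Lemma 5:** Suppose that $G$ labels carry all but $\eta$ of the probability under both $N$ and $P$. Fit the score of Section 4 on samples of size $t$, dividing counts by $t$. Its expected $err$, and its expected $cost_\kappa$ for every $\kappa$, exceed those of the best randomized function of the label by $O(\sqrt{G/t}+\eta)$.

**Proof:** By Cauchy–Schwarz, each vector of frequencies has expected $\ell_1$ error at most $\sqrt{G/t}+2\eta$. Each loss is linear or bilinear in the two label distributions, with coefficients in $[0,1]$.

The fitted score minimizes the empirical version of every such loss. For $cost_\kappa$ it does so label by label, and for $err$ it does so pair by pair. Since the excess is at most 1, it is bounded by a constant times the sum of the $\ell_1$ errors. QED

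**Proof of Theorem 1(a):** Put $\delta=1/(2\log m)$. Let $DB'$ have size $(1+\delta)m$, which leaves a sample of size $t=\Omega(M/\log m)$. Apply Lemma 4 with $\gamma=0$, $p=1/(1+\delta)$ and $\tau=(wM)^{-3}$.

The number $G$ of regular labels has expectation at most $m^\alpha(\log M)^{O(1)}$, and the raw probability is $\eta=O(M^{-3})$. By Poisson thinning, $\tilde c(x)$ has the same law as $c(x)$ for each $x$, once we average over $DB'$.

Expected cutoff cost depends only on these individual laws. Any $f$ is therefore matched by a randomized function of the label, namely the channel followed by $f$. Lemma 5 bounds $reg_{cut}$.

For divergence, observe that

$$div(N,Pg)=div(N,P)-1+\mathcal J(g),\qquad\mathcal J(g)=E\,g(X)-E\log g(Y).$$

Replacing a randomized $g$ by its mean cannot increase $\mathcal J$. Hence the best function of the label is, on average, at least as good as any $f(c(x))$.

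Let $N_\ell$ and $P_\ell$ be the label probabilities. The function $\ell\mapsto\nu_\ell/P_\ell$ exceeds the minimum of $\mathcal J$ over functions of the label by $div((N_\ell),(\nu_\ell))$. Let $Z_\ell$ be the held-out mundane count of $\ell$. Take $\nu_\ell=(Z_\ell+1)/t$ for regular labels and $\nu_\ell=(Z_\ell+(2w+1)^{-k})/t$ for raw ones. The learner outputs $P(x)$ times the mean of $\nu_\ell/P_\ell$ over the label of $x$.

Since $E[1/(Z_\ell+1)]\le1/(tN_\ell)$, Jensen's inequality shows that each regular label contributes at most $1/t$ in expectation. The raw labels together contribute at most $1/t+\eta\log(t(2w+1)^k)$. The bound on $reg_{div}$ follows. QED

**Proof of Theorem 2(a):** Let $\delta$ be a small constant times $\varepsilon^2$. Let $DB'$ have size $m/(1+\delta)$, which leaves a sample of size at least $\delta M/2$. Apply Lemma 4 with $\gamma=1$, $p=\delta$ and $\tau=\delta w^{-3}$.

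*Simulation.* We enlarge the counts by resampling, an instance of sample amplification [1]. The distance from $\mathrm{Bin}(V,\delta)$ to $\mathrm{Poi}(\delta V)$ is at most $\delta$ [2]. The distance from $\mathrm{Poi}(a)$ to $\mathrm{Poi}(b)$ is at most $|a-b|/\sqrt b$. So if $V\sim\mathrm{Poi}(\lambda)$, then $V+\mathrm{Bin}(V,\delta)$ is within $\delta+\sqrt\delta$ of $\mathrm{Poi}((1+\delta)\lambda)$. For fixed $x$ the $V_T(x)$ are independent. Thus the law of $\tilde c(x)$ is within $O(\sqrt\delta)$ of that of $c(x)$.

*Heavy and light classes.* Let $\nu=(N+P)/2$, and put

$$\delta_0=\delta,\qquad\delta_{i+1}=\delta(\delta_i/2)^k\quad(0\le i\le k).$$

The **level** of $x$ is the least $i\le k$ such that none of its $k$ classes has $\nu$-mass in $[\delta_{i+1},\delta_i)$. Its classes of mass at least $\delta_i$ are **heavy**, and the others are **light**. A **group** consists of the transactions with a given level and given heavy classes. There are at most $(2/\delta_i)^k$ groups of level $i$.

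The learner draws pilot samples of size $\delta_{k+1}^{-2}$ from $N$ and from $P$. The **tag** of $x$ records, for each $j$, the first pilot transaction in $[x]_{\Pi_j}$, if there is one. Except with probability $O(\delta)$, every class of mass at least $\delta_{k+1}$ contains a pilot, and then the tag determines the group.

The learner fits the pairs (tag, label). Since $\delta_{k+1}=\delta^{O(1)}$, the expected number of regular pairs is at most $m^\alpha(\varepsilon^{-1}\log m)^{O(1)}$. For large $C$ the pilot uses at most half of the remaining data. Lemma 5 then puts the learner within $\varepsilon/2$ of the best randomized function of the pair. It remains to compare such functions with count detectors.

*Decoupling.* Let $W_x$ be the union of the light classes of $x$. The heavy classes of $x$ and all the classes of $y$ divide $S$ into at most $4^k$ **cells** $\omega$. Ignoring cells of $N$-mass zero, put

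$$\theta(x,y)=2\sum_\omega\sqrt{N(W_x\mid\omega)}.$$

We claim that, in a sample from $N$ of any size, the part lying in $W_x$ and the vector of cell counts are jointly within $\theta(x,y)$ of being independent.

Write the count of a cell as $u+v$, with $u$ from inside $W_x$ and $v$ from outside. Let $\lambda$ be its mean and let $q=N(W_x\mid\omega)$. Replacing $u$ by an independent copy $u'$ changes the joint law by at most

$$E|u-u'|\cdot\max_bPr\{v=b\}\le\sqrt{2\lambda q}\big/\sqrt{\lambda(1-q)}.$$

Here we used the unimodality of the Poisson law. The minimum of this bound and 1 is at most $2\sqrt q$. Summing over cells proves the claim.

Next fix $y$. Within a group of level $i$ the cells do not depend on $x$. For any transaction $z$, the members $x$ of that group with $z\in W_x$ have $\nu$-mass at most $k\delta_{i+1}$. Therefore

$$\sum_x\nu(x)\sum_\omega N(W_x\mid\omega)\le\sum_{i=0}^k(2/\delta_i)^k4^kk\,\delta_{i+1}=O(\delta).$$

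Since $N,P\le2\nu$, Cauchy–Schwarz gives $E\,\theta(X,Y)+E\,\theta(Y,X)=O(\sqrt\delta)$.

*Comparison.* Fix $f$, and let $DB$ be independent of the learner's data. We alter the joint law of $(X,Y,c(X),c(Y))$ in three steps, each of which costs $O(\sqrt\delta)$.

1. Replace the light coordinates of $c(X)$ by those from an independent sample. The claim applies because all the other coordinates are functions of the cell counts.
2. Do the same for $c(Y)$, with another independent sample.
3. Replace these two light vectors by the light coordinates of $\tilde c(X)$ and $\tilde c(Y)$, generated from $DB'$ with independent binomials. The former depend on $DB'$ only inside $W_X$, and the latter only through the cell counts. By the claim they are nearly independent, and by the simulation bound each has nearly the right law.

Now $f$ receives the heavy counts of $x$ in $DB$ and the light coordinates of $\tilde c(x)$. Condition on $DB$, $DB'$ and a successful pilot. The tag determines the heavy counts, and the channel generates $\tilde c(x)$ from the label. The score is thus a randomized function of the pair (tag, label). Its expected error is within $O(\sqrt\delta)\le\varepsilon/2$ of that of $f(c(x))$. QED

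### IV. Proofs of the Lower Bounds

For one table, the use of well-separated probabilities that the counts can identify goes back to the lower bound of [12]. We distribute such an encoding over the tables according to an optimal load. We then apply Assouad's method [14].

**Proof of Theorems 1(b) and 2(b):**

*Construction.* Fix an optimal load and a large constant $H$. Call table $j$ **active** if $a_j>0$, and number the tables so that table 1 is active. For each $a_{j,i}>0$ create a **digit** with $\lfloor m^{a_{j,i}}/H\rfloor$ values. A value of feature $i$ consists of its digits and a sign $b_i$.

Let $u(x)$ be the list of all the digits of $x$. The number $G$ of such lists satisfies $m^\alpha/(2H)^{nk}\le G\le m^\alpha$ for large $m$.

For active $j$, let $g_j(x)\in\{1,\dots,K_j\}$ enumerate the joint values of the digits with first index $j$. Let $D_j$ be the number of joint values of all digits in the features of $\Pi_j$. Then $K_j\le m^{a_j}/H$ and $D_j\le m^{d(\Pi_j)}$, so (1) gives

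$$K_j^2D_j\le m/H^2.\tag{4}$$

Put $\chi_j(x)=\prod_{i\in\Pi_j}b_i$ and $\epsilon^2=\min\{1/16,\,G/(1000M)\}$. For a table $s$ of $G$ independent uniform signs, define

$$r(x)=1+\frac1{4k}\sum_{j\text{ active}}\frac{\chi_j(x)g_j(x)}{K_j},\qquad N_s(x)=\frac{r(x)+\epsilon\,s(u(x))\chi_1(x)}{|S|}.$$

This is a probability distribution, and $|S|N_s(x)\in[1/2,3/2]$. For Theorem 1(b) take $P=r/|S|$, and for Theorem 2(b) take $P$ uniform. Write $\psi=N_s/P$. We measure excess loss over the ideal rule that knows $\psi$, and we average over $s$.

*The counts reveal $\psi$.* A product $\chi_l$ averages to zero over $[x]_{\Pi_j}$ unless $\Pi_l\subseteq\Pi_j$. For active $j$, the normalized count $2^{|\Pi_j|}D_jc_j(x)/m$ therefore has mean

$$1+\frac1{4k}\sum_{l\text{ active},\ \Pi_l\subseteq\Pi_j}\frac{\chi_l(x)g_l(x)}{K_l}+\epsilon\,\bar s_j.$$

Here $\bar s_j$ is either zero or, up to sign, an average of $G/D_j$ of the signs in $s$.

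Because $M\ge m$, we have $\epsilon^2\le G/m$. By (4) and Hoeffding's inequality, $\epsilon|\bar s_j|<1/(16kK_j)$ except with probability $2e^{-\Omega(H^2)}$. By (4) and the Poisson tail bound, the same holds for the deviation of the normalized count from its mean.

When both bounds hold, the total error is below half the spacing $1/(4kK_j)$. Process the active tables in order of inclusion, subtracting the terms already found and rounding. This recovers every $\chi_jg_j$, hence $u(x)$ and $r(x)$, and hence $\psi(x)$ for a rule that knows $s$. For each $x$ the failure probability is at most $\phi=2k\cdot2e^{-\Omega(H^2)}$. Invalid decodings are replaced by arbitrary valid ones.

Let the count-based rule act on the decoded value of $\psi$. When $P=r/|S|$, every possible value is $1+O(\epsilon)$. The excess is then $O(\epsilon\phi)$ in $err$ and in $cost_{1/2}$, and $O(\epsilon^2\phi)$ in divergence. When $P$ is uniform, the excess in $err$ is $O(\phi)$.

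*The learner cannot find the signs.* Flipping one sign changes the law of the learner's sample by Kullback–Leibler divergence at most $8M\epsilon^2/G\le8/1000$. By Pinsker's inequality, flipping one or two signs changes that law by distance at most $1/10$. Any guess between two such equally likely alternatives is wrong with probability at least $1/4$.

Let $P=r/|S|$. The learner's decision on $x$ at cutoff $1/2$ is a guess of the sign of $N_s(x)-P(x)$. So is a comparison of $\hat N(x)$ with $P(x)$. A wrong guess costs $\epsilon/(2|S|)$ in the first case and $\Omega(\epsilon^2/|S|)$ in the second. The learner's excess is therefore $\Omega(\epsilon)$ in $cost_{1/2}$ and $\Omega(\epsilon^2)$ in divergence.

For either choice of $P$, the excess in prioritization error is

$$\sum_{\{x,y\}}P(x)P(y)\,|\psi(x)-\psi(y)|\;Pr\{x,y\text{ misordered}\},$$

with ties broken at random. Call a pair **close** if $u(x)\ne u(y)$ and, in the uniform case, also $|r(x)-r(y)|\le\epsilon$.

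With probability $1/2$, the perturbations at the two members of a close pair have opposite signs. In that event $|\psi(x)-\psi(y)|\ge\epsilon$, and the correct order depends on which perturbation is positive. The two alternatives differ in two signs, so the learner errs with probability at least $1/4$.

When $P=r/|S|$, a fraction $1-1/G$ of ordered pairs is close, and the excess is $\Omega(\epsilon)$. When $P$ is uniform, cover the range of $r$ by at most $1/\epsilon$ intervals of length $\epsilon$. By Cauchy–Schwarz a fraction at least $\epsilon-1/G$ of ordered pairs is close. The excess is then $\Omega(\epsilon^2)$, provided that $\epsilon\ge2/G$.

*Conclusion.* The implicit constants above do not depend on $H$. For Theorem 1(b), choose $H$ so that the count-based excess is at most half the learner's. Since $\epsilon=\Omega(\rho)$ for this fixed $H$, some $s$ gives each of the stated bounds.

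For Theorem 2(b), the assumption $M\le Km^\alpha$ gives $\epsilon^2=\Omega(K^{-1}H^{-nk})$. Choose $H$, depending on $K$, so that $\phi$ is negligible beside this quantity. For large $m$ the condition $\epsilon\ge2/G$ holds, and the regret is at least a constant $c_K>0$. QED

### V. Proof of Theorem 3

Every load satisfies $d(\Pi_j)\ge\sum_{\Pi_l\subseteq\Pi_j}a_l$. Hence $\alpha$ is at most the maximum of $\sum_ja_j$ subject to

$$3a_j+\sum_{\Pi_l\subsetneq\Pi_j}a_l\le1\quad\text{whenever }a_j>0.\tag{5}$$

If $\mathcal F$ has private features, equality holds, because each table can put its whole load on its private feature.

The components of an incomparability graph are linearly ordered: of any two, one lies entirely below the other. Suppose the lower components carry total load $\sigma<1$. The constraints (5) on the next component are then those of that component alone, with right side $1-\sigma$.

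A single vertex can carry $1/3$, and an edge can carry $2/3$. A path on three vertices is a two-element chain together with an incomparable element, and can carry $(1/3+2/9)+1/3=8/9$. These components therefore multiply $1-\sigma$ by at least $2/3$, $1/3$ and $1/9$ respectively, and equality is attainable. This proves the first assertion.

Any other component is a triangle or contains a connected induced subgraph on four vertices. It thus contains one of the four induced subgraphs below. In each case the values shown satisfy (5), with all other $a_j$ equal to zero.

| Induced subgraph | Order | Values $a_j$ | Total |
|---|---|---|---|
| Triangle | Three incomparable elements | $\frac13,\frac13,\frac13$ | $1$ |
| Path on four vertices | $x<z,\ y<z,\ y<v$ | $a_x=a_y=\frac13,\ a_z=\frac19,\ a_v=\frac29$ | $1$ |
| Star with three leaves | A three-element chain and an incomparable element | $\frac13,\frac29,\frac4{27};\ \frac13$ | $\frac{28}{27}$ |
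| Four-cycle | Two incomparable two-element chains | $\frac13,\frac29;\ \frac13,\frac29$ | $\frac{10}9$ |

With private features, it follows that $\alpha\ge1$.

The independence polynomials of these four graphs at $-1/3$ are $0$, $0$, $-1/27$ and $-1/9$. Those of the three permitted components are $2/3$, $1/3$ and $1/9$. This verifies the reformulation in terms of Shearer's condition. QED
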